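# The limit shape of a curved efficient set discretized on a grid in bi-objective convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nondominated points of two strictly convex quadratics on a grid of mesh $h$ in $\mathbb R^q$, that is, on a scaled and shifted copy of a fixed lattice. The efficient set is assumed to be curved and interior to the feasible set. When their distances to the efficient set are divided by $\sqrt h$, the nondominated grid points converge to the region under a function of Thomae type. Hence the decision-space Hausdorff distance, divided by $\sqrt h$, has a limit. This limit is positive for every lattice in the plane, and for rational problems on the cubic grid in every dimension. For $q=3$ and a nonplanar efficient set, the best order a lattice can attain is $h^{2/3}$. It is attained exactly when an explicit ternary quadratic form is, up to scale, integral on the dual lattice with no nontrivial zero there. In every dimension, almost every lattice gives order $h^{q/(q+2)}$, up to a logarithm.

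**Keywords** multi-objective optimization · grid search · Hausdorff distance · Thomae's function · Oppenheim conjecture

## 1 Introduction

We seek to describe the set that grid search returns on a bi-objective problem, and to determine how far that set strays from the solution. The problem is

$$\text{minimize}\quad f(x)=(f_1(x),f_2(x))\quad\text{s.t.}\quad x\in\mathcal X, \tag{Q}$$

where $f_1,f_2$ are strictly convex quadratics and $\mathcal X\subset\mathbb R^q$, $q\ge2$, is compact. The feasible points with nondominated images form the efficient set $\mathcal E$.

Fix a full-rank lattice $\Lambda\subset\mathbb R^q$. For each mesh $h>0$, choose any offset $\xi_h\in\mathbb R^q$ and let $\mathcal G_h:=\xi_h+h\Lambda$. Grid search solves

$$\text{minimize}\quad f(x)\quad\text{s.t.}\quad x\in\mathcal G_h\cap\mathcal X. \tag{$Q_h$}$$

We write $\mathcal E_h$ for the efficient set of $(Q_h)$, and $\mathbb H_h$ for the Hausdorff distance between $\mathcal E$ and $\mathcal E_h$.

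**Example 1** Let $\mathcal X=[0,1]^q$, $\Lambda=\mathbb Z^q$, $1/h\in\mathbb N$, and $\xi_h=(h/2,\dots,h/2)$. This is the cubic grid of [9, Example 1] with $m=h^{-q}$ points. Its dispersion, or covering radius, is $t=\sqrt q\,h/2$.

### 1.1 Problem Statement

Ondes and Hunter [9] prove that the Hausdorff distance is $O(\sqrt t)$ for every design of dispersion $t$. For spherical level sets they find the least upper bound $\sqrt{t\ell+t^2}$, where $\ell$ is the distance between the two minimizers. Their extremal design is a grid from which the points near $\mathcal E$ have been removed and replaced by carefully positioned ones.

We ask what happens when the grid is left intact. *Does it produce errors of order $\sqrt h$ by itself? If so, where, and with what constant? If not, which lattices are best?*

### 1.2 Related Literature and Contributions

The one-way distance from $\mathcal E$ to its discretization is $O(t)$; see [11, Ch. 6] and [9]. For the Hausdorff distance, the best bound known to us is that of [9]. Later work on simulation optimization [10] uses a different performance indicator. We know of no earlier limit theorem for $\mathcal E_h$ or $\mathbb H_h$.

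For efficient sets that are curved and interior to $\mathcal X$, we make three contributions.

1. We find the limit shape of $\mathcal E_h$ at scale $\sqrt h$, and with it $\lim\mathbb H_h/\sqrt h$. The worst-case order of [9] occurs on every planar lattice. It also occurs on the cubic grid in every dimension when the problem has rational data.
2. For $q=3$ and nonplanar $\mathcal E$, we show that the optimal order over all lattices is $h^{2/3}$, and we classify the lattices that attain it.
3. We show that almost every lattice has exponent $q/(q+2)$. For $q=3$ this is $3/5$, so the optimal lattices beat typical ones by a power of $h$.

Several tools come from number theory. Applying the flatness theorem to thin lattice-free regions is familiar from the study of integer convex hulls [2]. Our reduction leads to rational points near a curve, a much-studied subject [3,4,6], in which it is well known that a conic such as $x^2+y^2=3$ repels rational points. The classification for $q=3$ uses the dynamical method by which Margulis proved the Oppenheim conjecture [8], through theorems of Dani and Margulis [5], Ratner [12], and Shah [13].

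### 1.3 Notation and Terminology

Norms are Euclidean, and $\operatorname{dist}(\mathcal A,\mathcal B):=\sup_{x\in\mathcal A}\inf_{y\in\mathcal B}\|x-y\|$. Thus $\mathbb H_h=\max\{\operatorname{dist}(\mathcal E,\mathcal E_h),\operatorname{dist}(\mathcal E_h,\mathcal E)\}$. A point $x'$ *weakly dominates* $x$ if $f_k(x')\le f_k(x)$ for $k=1,2$. It *dominates* $x$ if, in addition, one inequality is strict.

The dual lattice is $\Lambda^*:=\{w:\langle w,v\rangle\in\mathbb Z\text{ for all }v\in\Lambda\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f,\mathcal X,\Lambda$, but not on $h$ or $\xi_h$. The mesh $h$ is always sufficiently small, and limits are taken as $h\to0$.

We write $\mathcal S_h\to\mathcal S$ for Painlevé–Kuratowski convergence: each point of $\mathcal S$ is a limit of points $x_h\in\mathcal S_h$, and each subsequential limit of such points lies in $\mathcal S$. For nonempty subsets of a fixed compact set, this is convergence in the Hausdorff distance.

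### 1.4 Standing Assumptions and Preliminaries

**Assumption 1** *Problem (Q) satisfies the following.*

1. *For $k=1,2$, $f_k(x)=\frac12(x-x_k^*)^\intercal H_k(x-x_k^*)+b_k$ with $H_k$ symmetric and positive definite.*
2. *The efficient set of $f$ on $\mathbb R^q$ lies in the interior of the compact set $\mathcal X$.*
3. *With $e:=x_1^*-x_2^*$, the vectors $H_1e$ and $H_2e$ are linearly independent.*

Put $P_k:=H_k^{-1}$ and, for $\beta\in[0,1]$,
$$H(\beta):=\beta H_1+(1-\beta)H_2,\qquad P(\beta):=(1-\beta)P_1+\beta P_2,\qquad n(\beta):=P(\beta)^{-1}e.$$
The set $\mathcal E$ consists of the minimizers $z(\beta)$ of $\beta f_1+(1-\beta)f_2$; see [9,15]. The first-order condition and its derivative give
$$\begin{gathered}z(\beta)=x_2^*+\beta P_2n(\beta),\qquad z'(\beta)=H(\beta)^{-1}n(\beta),\\ \nabla f_1(z(\beta))=-(1-\beta)n(\beta),\qquad \nabla f_2(z(\beta))=\beta n(\beta).\end{gathered} \tag{1}$$
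Thus $\nu(\beta):=n(\beta)/\|n(\beta)\|$ is the common unit normal of the two level sets at $z(\beta)$.

Part 3 of Assumption 1 says exactly that $\mathcal E$ is *curved*, meaning that it is not a segment. Indeed, if $\mathcal E$ is a segment, then $z'(0)=P_2H_1e$ is parallel to $e$. Conversely, if $H_1e\parallel H_2e$, then $z(\beta)-x_2^*\parallel e$ for all $\beta$.

The next two lemmas are proved in §A.1.

**Lemma 1** *Let $\beta,\gamma\in[0,1]$.*

1. *The pairs $\{P_1n(\beta),P_2n(\beta)\}$ and $\{n(\beta),n'(\beta)\}$ are linearly independent. So is $\{n(\beta),n(\gamma)\}$ if $\beta\ne\gamma$.*
2. *We have $c|\gamma-\beta|\le\|z(\gamma)-z(\beta)\|\le C|\langle\nu(\beta),z(\gamma)-z(\beta)\rangle|$.*

**Lemma 2**

1. *If $x'$ weakly dominates $x$, then $\|x'-z\|\le C\|x-z\|$ for every $z\in\mathcal E$.*
2. *The set $\mathcal E_h$ is the efficient set of $f$ on the whole of $\mathcal G_h$. Every point of $\mathcal G_h$ is weakly dominated by a point of $\mathcal E_h$, and $\operatorname{dist}(\mathcal E,\mathcal E_h)\le Ch$.*

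## 2 The Main Results

### 2.1 Statement of the Theorems and Corollaries

Let $z=z(\beta)$ with $0<\beta<1$. Write $T(z):=\mathbb Rz'(\beta)$ for the tangent direction, and set
$$A_k(u):=\frac{u^\intercal H_ku}{2\|\nabla f_k(z)\|},\qquad k=1,2.$$
Let $\mathcal B(z)$ be the set of $u\in\mathbb R^q$ for which there are **no** $u'\in u+n(\beta)^\perp$ and $j\in\mathbb Z$ with
$$A_1(u')-A_1(u)<j<A_2(u)-A_2(u'). \tag{2}$$
Define $\theta(z):=\operatorname{dist}(\mathcal B(z),T(z))$. Neither $\mathcal B(z)$ nor $\theta(z)$ depends on the lattice, and Lemma 5 shows that $0<\theta(z)\le C$.

Call $z$ *resonant* if some positive multiple of $n(\beta)$ lies in $\Lambda^*$, and let $w(z)$ be the shortest such multiple. The endpoints of $\mathcal E$ are never called resonant. Define $\Theta\colon\mathcal E\to[0,\infty)$ by
$$\Theta(z):=\begin{cases}\theta(z)/\sqrt{\|w(z)\|}&\text{if $z$ is resonant},\\0&\text{otherwise.}\end{cases}$$
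Like Thomae's function, $\Theta$ vanishes at irrational directions and is small at rational directions of large height.

**Theorem 1** *Let Assumption 1 hold. For every lattice $\Lambda$ and all offsets $\xi_h$:*

1. *If $z$ is resonant, then $\sqrt{\|w(z)\|/h}\;(\mathcal E_h-z)\to\mathcal B(z)$.*
2. *In the Hausdorff distance on $\mathbb R^{q+1}$,*
$$\left\{\left(x,\frac{\operatorname{dist}(x,\mathcal E)}{\sqrt h}\right):x\in\mathcal E_h\right\}\longrightarrow\{(z,s):z\in\mathcal E,\ 0\le s\le\Theta(z)\}.$$
3. *We have $\mathbb H_h/\sqrt h\to\max_{\mathcal E}\Theta$. The limit is positive if and only if a resonant point exists.*

**Corollary 1** *Let Assumption 1 hold, let $\Lambda=\mathbb Z^q$, and let $H_1,H_2,e$ have rational entries. Then $\mathbb H_h/\sqrt h$ has a positive limit.*

*Proof* The vector $n(1/2)$ is rational, so $z(1/2)$ is resonant. ∎

**Corollary 2** *Let Assumption 1 hold with $q=2$. For every lattice, the resonant points are dense in $\mathcal E$, so $\mathbb H_h/\sqrt h$ has a positive limit. Moreover,*
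$$\theta(z)=\frac{\sqrt{2\max\{\chi_1,\chi_2\}}}{\chi_1+\chi_2}\,\cos\phi, \tag{3}$$
*where $\chi_k$ is the curvature at $z=z(\beta)$ of the level curve of $f_k$, and $\phi$ is the angle between $z'(\beta)$ and $n(\beta)$.*

For $q\ge3$ there may be no resonant point. When $q=3$, the finer behavior is governed by the quadratic form
$$\Delta(w):=\det\big(x_1^*-x_2^*,\;H_1^{-1}w,\;H_2^{-1}w\big).$$
Call $\Delta$ *rational* if some nonzero real multiple of it is integer-valued on $\Lambda^*$. Call it *anisotropic* if it has no zero in $\Lambda^*\setminus\{0\}$.

**Theorem 2** *Let Assumption 1 hold with $q=3$, and suppose that $\mathcal E$ lies in no plane. For every lattice $\Lambda$ and all offsets:*

1. *If $\Delta$ is rational and anisotropic, then $ch^{2/3}\le\mathbb H_h\le Ch^{2/3}$.*
2. *If $\Delta$ is rational and not anisotropic, then $\mathbb H_h/\sqrt h$ has a positive limit.*
3. *If $\Delta$ is not rational, then $\mathbb H_h/h^{2/3}\to\infty$.*

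*For each such problem, each of the first two cases occurs on a dense set of lattices.*

**Theorem 3** *Let Assumption 1 hold. For Haar-almost every lattice of covolume one, all sufficiently small $h$, and all offsets,*
$$\frac{h^{q/(q+2)}}{\log(1/h)}\le\mathbb H_h\le h^{q/(q+2)}\log(1/h).$$

For a nonplanar problem in three variables and a grid of $m$ points, the worst, typical, and best lattices therefore give errors of order $m^{-1/6}$, $m^{-1/5+o(1)}$, and $m^{-2/9}$, respectively.

### 2.2 Overview of the Proof Technique and Paper Organization

A point at distance $r$ from $\mathcal E$ is dominated by all points of a lens whose width is about $r$ and whose thickness is about $r^2$. The lens can avoid the grid only by slipping between grid hyperplanes that are nearly tangent to the level sets.

Part 1 (§3) turns this observation into upper and lower bounds on $\mathbb H_h$ in terms of $\Lambda^*$. Part 2 (§4) treats exact tangency and proves Theorem 1 and Corollary 2. Part 3 (§5) treats approximate tangency and proves Theorems 2 and 3. Concluding remarks are in §6. The appendix (§A) proves Lemmas 1 and 2 and states the published results we use.

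## 3 Proof Part 1: Reducing the Hausdorff Distance to the Dual Lattice

Let $\delta(w,\beta)$ be the distance from $w$ to the line $\mathbb Rn(\beta)$, and define
$$\mathcal W(\beta;h,r):=\{w\in\mathbb R^q\setminus\{0\}:\ \|w\|\le h/r^2,\ \ \delta(w,\beta)\le h/r\}.$$
This set grows with $h$ and shrinks with $r$.

### 3.1 A Distant Nondominated Point Produces a Dual Vector

**Lemma 3** *Let $x\in\mathcal E_h$ and $r:=\operatorname{dist}(x,\mathcal E)>0$. There is $\beta\in[0,1]$ such that $\|x-z(\beta)\|\le Cr$ and $\Lambda^*\cap\mathcal W(\beta;h,cr)\ne\emptyset$.*

*Proof* Choose $z=z(\beta)$ that weakly dominates $x$. Lemma 2, applied with a point of $\mathcal E$ nearest to $x$, gives $r\le\|x-z\|\le Cr$. By strong convexity, the midpoint $p=(x+z)/2$ satisfies $f_k(p)\le f_k(x)-cr^2$ for $k=1,2$.

For $0<\varepsilon<1$, let
$$\mathcal K:=\{v:\|v\|\le\varepsilon r,\ |\langle\nu(\beta),v\rangle|\le\varepsilon r^2\}.$$
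By (1), $\nabla f_k(p)$ is a bounded multiple of $\nu(\beta)$ plus a vector of norm $O(r)$. Hence $f_k(p+v)\le f_k(p)+C\varepsilon r^2$ for $v\in\mathcal K$. For a small fixed $\varepsilon$, every point of $p+\mathcal K$ therefore dominates $x$. By Lemma 2, $p+\mathcal K$ misses $\mathcal G_h$.

The flatness theorem (Fact 1 in §A.2) gives a nonzero $w\in\Lambda^*$ with $\langle w,v\rangle\le Ch$ on $\mathcal K$. The set $\mathcal K$ contains the ball of radius $\varepsilon r$ in $\nu(\beta)^\perp$, so $\delta(w,\beta)\le Ch/r$. Since $r\le\operatorname{diam}\mathcal X$, it also contains a full-dimensional ball of radius $cr^2$ about the origin, so $\|w\|\le Ch/r^2$. ∎

Nonzero dual vectors have length bounded below. Lemma 3 thus recovers the bound $\mathbb H_h=O(\sqrt h)$ of [9] for grids.

### 3.2 A Dual Vector Produces a Distant Nondominated Point

**Lemma 4** *There is $r_0\in(0,1)$ with the following property. If $0<r\le r_0$, $\beta\in[1/3,2/3]$, and $\Lambda^*\cap\mathcal W(\beta;h,r)\ne\emptyset$, then $\mathbb H_h\ge cr-Ch$.*

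*Proof* Let $w$ lie in the intersection, and put $\sigma:=\delta(w,\beta)/\|w\|$. By Lemma 1, the angle between the lines $\mathbb Rn(1/4)$ and $\mathbb Rn(\beta)$ is bounded below. If $\sigma<r$ and $r_0$ is small, we can therefore move $\beta$ toward $1/4$ until $\sigma=r$. Whether or not this step is needed, we obtain
$$\beta\in[1/4,2/3],\qquad \sigma\ge r,\qquad\|w\|\sigma\le h/r. \tag{4}$$
Write $z=z(\beta)$, $\nu=\nu(\beta)$, and $w=\|w\|(\sigma'\nu+\sigma\tau)$, where $\tau\perp\nu$ is a unit vector and $|\sigma'|\le1$.

Let $s:=\varepsilon r$ for a small constant $\varepsilon$, and let $C_0$ be the covering radius of $\Lambda$. We may assume $s\ge4C_0h$, since otherwise the claim holds with a large enough $C$. Choose $x\in\mathcal G_h$ within $C_0h$ of $z+s\tau$, and choose $x'=x+v\in\mathcal E_h$ that weakly dominates $x$. Lemma 2 gives $\|v\|\le Cs$.

Expanding about $z$,
$$\begin{aligned}0&\ge f_1(x')-f_1(x)=-(1-\beta)\langle n(\beta),v\rangle+O(s^2),\\0&\ge f_2(x')-f_2(x)=\beta\langle n(\beta),v\rangle+O(s^2).\end{aligned}$$
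Hence $|\langle\nu,v\rangle|\le Cs^2$. By (4), for small $\varepsilon$,
$$|\langle w,v\rangle|\le C\|w\|(s^2+\sigma s)\le C\varepsilon h<h.$$
But $\langle w,v\rangle\in h\mathbb Z$, so $\langle w,v\rangle=0$. It follows that $|\langle\tau,v\rangle|\le Cs^2/\sigma\le C\varepsilon s\le s/4$. Therefore
$$\|x'-z\|\ge\langle\tau,x'-z\rangle\ge s/2,\qquad|\langle\nu,x'-z\rangle|\le C(s^2+h).$$

Let $\tilde z\in\mathcal E$ be nearest to $x'$, at distance $d\le\mathbb H_h$. Part 2 of Lemma 1 gives
$$s/2\le d+\|\tilde z-z\|\le d+C(d+s^2+h).$$
Since $s\le\varepsilon$, the term $Cs^2$ can be absorbed on the left. Thus $d\ge cs-Ch$. ∎

## 4 Proof Part 2: The Limit Shape, $q\ge2$

We first bound $\theta$ (§4.1). We then prove the local and global parts of Theorem 1 (§4.2 and §4.3), and compute $\theta$ in the plane (§4.4).

### 4.1 The Height of a Spike

**Lemma 5** *For $z=z(\beta)$ with $0<\beta<1$,*
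$$0<\theta(z)^2\le\frac{2\beta(1-\beta)\|n(\beta)\|}{\lambda_{\min}(H(\beta))}.$$

*Proof* Write $n=n(\beta)$, and call each translate of $n^\perp$ a *slice*. By (1),
$$A(u):=A_1(u)+A_2(u)=\frac{u^\intercal H(\beta)u}{2\beta(1-\beta)\|n\|}.$$
The minimizer $u_0$ of $A$ on the slice through $u$ lies on $T(z)$, and $A(u)-A(u_0)=A(u-u_0)$. This number is the length of the interval in (2) when $u'=u_0$. An open interval with no integer has length at most one. Hence $A(u-u_0)\le1$ for $u\in\mathcal B(z)$, which gives the upper bound.

Now let $u$ be a nonzero multiple of $P_1n$ with $A_2(u)\le1$. Since $u$ minimizes $A_1$ on its slice, (2) would force $0<j<1$. Thus $u\in\mathcal B(z)$. If $u$ lay on $T(z)$, then $H(\beta)P_1n=\beta n+(1-\beta)H_2P_1n$ would be parallel to $n$. This would give $P_1n\parallel P_2n$, contrary to Lemma 1. ∎

### 4.2 The Limit at a Resonant Point

We prove Part 1 of Theorem 1. Let $z$ be resonant, $w=w(z)$, and $\eta:=h/\|w\|$. For grid points $x=z+\sqrt\eta\,u$ and $x'=z+\sqrt\eta\,u'$, the number $j:=\langle w,x'-x\rangle/h$ is an integer. By (1), we have the exact identities
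$$\begin{aligned}f_1(x')-f_1(x)&=\eta\|\nabla f_1(z)\|\,\big(A_1(u')-A_1(u)-j\big),\\ f_2(x')-f_2(x)&=\eta\|\nabla f_2(z)\|\,\big(A_2(u')-A_2(u)+j\big).\end{aligned} \tag{5}$$

*Every subsequential limit lies in $\mathcal B(z)$.* Suppose that $x_h=z+\sqrt\eta\,u_h\in\mathcal E_h$, that $u_h\to u$ along a subsequence, and that $(u',j)$ satisfies (2). Since $w$ is primitive in $\Lambda^*$, some $v_0\in\Lambda$ has $\langle w,v_0\rangle=1$. Also, $\Lambda\cap w^\perp$ spans $w^\perp$, and $h/\sqrt\eta\to0$. We can therefore choose $v_h\in\Lambda\cap w^\perp$ with $hv_h/\sqrt\eta\to u'-u$. By (5), the grid point $x_h+h(jv_0+v_h)$ eventually dominates $x_h$, a contradiction.

*Every point of $\mathcal B(z)$ is a limit.* Fix $u\in\mathcal B(z)$ and $\lambda\in(0,1)$. Choose grid points $z+\sqrt\eta\,u_h$ with $u_h\to\lambda u$, and points $z+\sqrt\eta\,u_h'\in\mathcal E_h$ that weakly dominate them. By (5), the corresponding integers satisfy
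$$A_1(u_h')-A_1(u_h)\le j_h\le A_2(u_h)-A_2(u_h').$$
Thus $A(u_h')\le A(u_h)$, so $u_h'$ and $j_h$ are bounded.

Consider any subsequence on which $j_h=j$ is constant and $u_h'$ converges, say to $\lambda u'$. Since $\langle\nu(\beta),u_h'-u_h\rangle=\sqrt\eta\,j\to0$, the points $u,u'$ lie on one slice. Moreover,
$$\lambda^2\big(A_1(u')-A_1(u)\big)\le j\le\lambda^2\big(A_2(u)-A_2(u')\big).$$
If $u'\ne u$, put $u'':=u+\lambda^2(u'-u)$. Strict convexity gives
$$A_k(u'')-A_k(u)<\lambda^2\big(A_k(u')-A_k(u)\big),\qquad k=1,2.$$
Then $(u'',j)$ satisfies (2), contradicting $u\in\mathcal B(z)$. Hence $u'=u$, and so $u_h'\to\lambda u$.

The set of limits is closed, so letting $\lambda\uparrow1$ completes the proof. ∎

Together, the two halves also show that $\lambda\mathcal B(z)\subseteq\mathcal B(z)$ for $0\le\lambda\le1$.

### 4.3 The Limit Along the Whole Efficient Set

We prove Parts 2 and 3 of Theorem 1. By Lemma 1 and Taylor's theorem, for $z=z(\beta)$ with $0<\beta<1$ and for bounded $u$,
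$$\operatorname{dist}(z+\rho u,\mathcal E)=\rho\operatorname{dist}(u,T(z))+O(\rho^2)\qquad(\rho\downarrow0). \tag{6}$$
At an endpoint, the same holds with the inward tangent ray in place of $T(z)$.

By Lemma 3, the sets on the left of Part 2 lie in a fixed compact set. It therefore suffices to prove Painlevé–Kuratowski convergence.

Each point $(z,0)$ with $z\in\mathcal E$ is a limit, by Lemma 2. If $z$ is resonant and $0<s<\Theta(z)$, the last remark of §4.2 provides $u\in\mathcal B(z)$ with $\operatorname{dist}(u,T(z))=s\sqrt{\|w(z)\|}$. Then $(z,s)$ is a limit, by Part 1 and (6). So is $(z,\Theta(z))$, since the set of limits is closed.

Conversely, suppose that along a subsequence $x_h\in\mathcal E_h$, $x_h\to z$, and $\operatorname{dist}(x_h,\mathcal E)/\sqrt h\to s$. Then $z=z(\beta)$ for some $\beta\in[0,1]$. We must show $s\le\Theta(z)$, and may assume $s>0$. Lemma 3 supplies $\beta_h$ and nonzero $w_h\in\Lambda^*$ with
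$$\|x_h-z(\beta_h)\|=O(\sqrt h),\qquad\|w_h\|=O(1),\qquad\delta(w_h,\beta_h)=O(\sqrt h).$$
Pass to a subsequence on which $w_h=w$ is constant. Since $\beta_h\to\beta$, we have $w\parallel n(\beta)$. The vectors $n(\beta)$ and $n'(\beta)$ are independent, so $\delta(w,\beta_h)\ge c|\beta_h-\beta|$. Consequently $x_h-z=O(\sqrt h)$, and we may assume $(x_h-z)/\sqrt h\to u$.

If $0<\beta<1$, then $z$ is resonant, and Part 1 and (6) give $s\le\Theta(z)$.

It remains to exclude the endpoints. By symmetry, take $\beta=0$, so that $z=x_2^*$. As $s>0$, (6) shows that $u$ is not a nonnegative multiple of $z'(0)=P_2n(0)$. By the strict Cauchy–Schwarz inequality for the inner product defined by $H_2$, some positive multiple $u'$ of $P_2n(0)$ satisfies
$$u'^\intercal H_2u'<u^\intercal H_2u,\qquad\langle n(0),u'\rangle>\langle n(0),u\rangle.$$
Recall that $\nabla f_2(z)=0$ and $\nabla f_1(z)=-n(0)$. A grid point $z+\sqrt h\,u'+O(h)$ thus improves on $x_h$ by order $h$ in $f_2$ and by order $\sqrt h$ in $f_1$. This contradiction proves Part 2.

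The limit set is compact, so $\Theta$ attains its maximum. Part 3 follows from Part 2 and Lemmas 2 and 5. ∎

### 4.4 A Closed Form in the Plane

We prove Corollary 2. By Lemma 1, $\nu(\beta)$ traverses an arc of the unit circle injectively. Directions of dual lattice vectors are dense in the circle, so resonant points are dense in $\mathcal E$.

To compute $\theta(z)$, let $\tau\perp n(\beta)$ be a unit vector, so that $\chi_k=2A_k(\tau)$. Write $u=u_0+y\tau$ with $u_0\in T(z)$. Then $\operatorname{dist}(u,T(z))=|y|\cos\phi$. Since $u_0$ minimizes $A_1+A_2$ on its slice,
$$A_1(u)=A_1(u_0)-\sigma y+\tfrac12\chi_1y^2,\qquad A_2(u)=A_2(u_0)+\sigma y+\tfrac12\chi_2y^2,$$
where $\sigma$ is linear in $u_0$. Because $P_1n(\beta)\notin T(z)$, the parameter $\sigma$ takes every real value. As $\mathcal B(z)=-\mathcal B(z)$, we may assume $y>0$.

First let $\sigma\ge0$. If $\sigma<\chi_1y$, decreasing $y$ lowers both $A_1$ and $A_2$, so (2) holds with $j=0$. Suppose then that $\sigma\ge\chi_1y$. For $u'=u_0+y'\tau$, the interval in (2) is nonempty exactly when $|y'|<y$. These intervals have positive left endpoints, and their union is $(0,M)$, where
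$$M=\max_{|y'|\le y}\big\{\sigma(y-y')+\tfrac12\chi_2(y^2-y'^2)\big\}.$$
Thus $u\in\mathcal B(z)$ if and only if $M\le1$. For fixed $y$, the value $M$ is least at $\sigma=\chi_1y$, where
$$\frac M{y^2}=\begin{cases}2\chi_1&\text{if }\chi_1\ge\chi_2,\\(\chi_1+\chi_2)^2/(2\chi_2)&\text{if }\chi_1\le\chi_2.\end{cases}$$

The case $\sigma\le0$ exchanges the two indices. The smaller of the two resulting coefficients is $(\chi_1+\chi_2)^2/(2\max\{\chi_1,\chi_2\})$, which gives (3). ∎

**Example 2** Let $\Lambda=\mathbb Z^2$, $e=(\ell,0)$ with $\ell>0$, and
$$H_1=\begin{pmatrix}1&b\\b&1\end{pmatrix},\qquad H_2=\begin{pmatrix}1&-b\\-b&1\end{pmatrix},\qquad0<b\le\tfrac14.$$
With $\mu=1-2\beta$, we have $n(\beta)=\ell\,\frac{1-b^2}{1-b^2\mu^2}(1,b\mu)$. At $\beta=1/2$ the dual vector is $(1,0)$, and (3) gives $\Theta^2=(1-b^2)\ell/4>0.23\,\ell$. At every other resonant point, the slope of $w$ has absolute value in $(0,1/4)$, so $\|w\|>5$. Lemma 5 then gives $\Theta^2<0.14\,\ell$. Hence
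$$\mathbb H_h\sim\tfrac12\sqrt{(1-b^2)\,\ell h}.$$
For $b=0$, the objectives are separable with a common minimizer in the second coordinate, and $\mathbb H_h=O(h)$. An arbitrarily small $b>0$ raises the asymptotic error on the grid of Example 1 to about $0.59\sqrt{t\ell}$. This is more than half of the spherical worst case of [9].

## 5 Proof Part 3: Rates Below $\sqrt h$

In §5.1–§5.3 we prove Theorem 2, so $q=3$ there. In §5.4 we prove Theorem 3.

### 5.1 The Cone of Normals

Since $e=(1-\beta)P_1n(\beta)+\beta P_2n(\beta)$, we have
$$\Delta(n(\beta))=0\qquad\text{for all }\beta\in[0,1]. \tag{7}$$

**Lemma 6** *The form $\Delta$ is nondegenerate if and only if $\mathcal E$ lies in no plane.*

*Proof* A change of variables $x=S\tilde x$, $\tilde w=S^\intercal w$ multiplies $\Delta$ by a nonzero constant. We may thus assume $P_1=I$ and $P_2=\operatorname{diag}(p_1,p_2,p_3)$. Then
$$\Delta(w)=e_1(p_3-p_2)w_2w_3+e_2(p_1-p_3)w_3w_1+e_3(p_2-p_1)w_1w_2.$$
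This form is nondegenerate exactly when all $e_i$ are nonzero and the $p_i$ are distinct. By (1), the coordinates of $z(\beta)-x_2^*$ are $p_ie_i/(p_i+\mu)$ with $\mu=(1-\beta)/\beta$. These three functions are linearly independent under exactly the same condition. ∎

Under the hypotheses of Theorem 2, the zero set of $\Delta$ is therefore a smooth projective conic. By (7) and Lemma 1, the directions $n(\beta)$ traverse an arc of this conic injectively.

### 5.2 Rational Forms

*A lower bound for every lattice.* The conditions $\langle v,n(1/3)\rangle>0>\langle v,n(2/3)\rangle$ define a nonempty open cone, so some $v\in\Lambda$ satisfies them. Then $n(\beta)\in v^\perp$ for some $\beta\in[1/3,2/3]$, and $\Lambda^*\cap v^\perp$ is a lattice of rank two.

For $r\le1$, consider the centered rectangle in $v^\perp$ with side $h/r^2$ along $n(\beta)$ and side $h/r$ across it. Its nonzero points lie in $\mathcal W(\beta;h,r)$, and its area is $h^2/r^3$. If $r=ch^{2/3}$ with $c$ small, Minkowski's theorem puts a nonzero point of $\Lambda^*$ in it. Lemma 4 gives $\mathbb H_h\ge ch^{2/3}$.

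*Part 1.* If $\Delta$ is rational and anisotropic, then $|\Delta|\ge c$ on $\Lambda^*\setminus\{0\}$. Let $x\in\mathcal E_h$ be at distance $r>0$ from $\mathcal E$, and take $w$ and $\beta$ from Lemma 3. Expanding $\Delta(w)$ about the projection of $w$ on $\mathbb Rn(\beta)$ and using (7), we get
$$c\le|\Delta(w)|\le C\|w\|\,\delta(w,\beta)\le Ch^2/r^3.$$
Hence $r\le Ch^{2/3}$. With Lemma 2 and the lower bound above, this proves Part 1.

*Part 2.* On a smooth rational conic with one rational point, the rational points are dense, by projection from that point. Some $z(\beta)$ with $0<\beta<1$ is therefore resonant, and Theorem 1 applies.

*Density.* Choose real linear coordinates in which $\Delta$ is proportional to $w_1^2+w_2^2-3w_3^2$. This form has no nontrivial rational zero, by descent modulo 3. Every $\Lambda^*$ with a rational basis in these coordinates falls under Part 1, and such lattices are dense. Using $w_1^2+w_2^2-w_3^2$ instead gives a dense set of lattices for Part 2.

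**Example 3** Let $\Lambda=\mathbb Z^3$, and let
$$e=\begin{pmatrix}2\\0\\\sqrt3\end{pmatrix},\qquad P_1=\begin{pmatrix}2&0&0\\0&2&0\\0&0&3\end{pmatrix},\qquad P_2=\begin{pmatrix}2&1&0\\1&2&\sqrt3\\0&\sqrt3&3\end{pmatrix}.$$
Both matrices are positive definite, and $\Delta(w)=2\sqrt3\,(w_1^2+w_2^2-3w_3^2)$. Hence $\mathbb H_h$ has exact order $h^{2/3}$. By Corollary 1, rounding $\sqrt3$ to any sufficiently large number of decimals changes the asymptotic order to $h^{1/2}$.

### 5.3 Irrational Forms

We prove Part 3 of Theorem 2. Choose linear coordinates $y=(y_0,y_1,y_2)=Lw$ in which $\Delta$ is proportional to $y_1^2-y_0y_2$. The arc of normals is not the whole conic, so we can arrange that it avoids the direction $(0,0,1)$. Then $Ln(\beta)$ is parallel to $(1,s(\beta),s(\beta)^2)$ for a continuous injective function $s(\cdot)$. Scale $L$ so that $\Gamma:=L\Lambda^*$ has covolume one.

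Define
$$U_sy:=(y_0,\ y_1-sy_0,\ y_2-2sy_1+s^2y_0),\qquad D:=\operatorname{diag}(\tfrac12,1,2). \tag{8}$$
These maps preserve $y_1^2-y_0y_2$, and they satisfy $U_sU_{s'}=U_{s+s'}$ and $D^iU_s=U_{2^is}D^i$. The map $U_{s(\beta)}L$ sends the line $\mathbb Rn(\beta)$ to the $y_0$-axis. Both this map and its inverse are bounded uniformly in $\beta$.

Fix $\varepsilon\in(0,1)$, and fix an open interval $J$ whose closure lies in the interior of $s([1/3,2/3])$. The lattices of covolume one that contain a vector $y$ with
$$\varepsilon/2<y_0<\varepsilon,\qquad|y_1|<\varepsilon,\qquad|y_2|<\varepsilon \tag{9}$$
form a nonempty open set. Given $h$, choose $N=2^i$ with $N\le h^{-1/3}<2N$. Since $\Delta$ is not rational, Fact 3 in §A.2 applies. For all small $h$, it gives $s\in J$ and $w\in\Lambda^*$ such that $y=D^iU_sLw$ satisfies (9).

We now remove the middle coordinate by changing $s$ slightly. Put $s':=s+y_1/(Ny_0)$. Since $|s'-s|\le2/N$, for small $h$ we have $s'=s(\beta)$ with $\beta\in[1/3,2/3]$. Furthermore,
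$$U_{s'}Lw=D^{-i}U_{y_1/y_0}\,y=\Big(Ny_0,\ 0,\ \frac{y_2-y_1^2/y_0}{N}\Big).$$
It follows that
$$\|w\|\le C\varepsilon h^{-1/3},\qquad\delta(w,\beta)\le C\varepsilon h^{1/3},$$
with $C$ independent of $\varepsilon$.

Given $R\ge1$, choose $\varepsilon$ with $C\varepsilon\le R^{-2}$. Then $w\in\mathcal W(\beta;h,Rh^{2/3})$. Lemma 4 gives $\liminf\mathbb H_h/h^{2/3}\ge cR$, with $c$ independent of $R$. As $R$ is arbitrary, Theorem 2 follows. ∎

### 5.4 Typical Lattices, $q\ge2$

For $I=[0,1]$ or $I=[1/3,2/3]$, let $\mathcal V_I(h,r):=\bigcup_{\beta\in I}\mathcal W(\beta;h,r)$. After scaling by $r^2/h$, this set consists of the nonzero points of the unit ball within distance $r$ of the cone $\bigcup_{\beta\in I}\mathbb Rn(\beta)$.

Inside the unit ball, this cone is a Lipschitz image of a square. By Lemma 1, it also contains a smooth two-dimensional patch. The scaled set thus has volume of order $r^{q-2}$ for small $r$, and
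$$c\,h^q/r^{q+2}\le\operatorname{vol}\mathcal V_I(h,r)\le C\,h^q/r^{q+2},$$
with constants that depend only on $f$.

Put $h_i:=2^{-i}$ and $r_i^\pm:=h_i^{q/(q+2)}\,i^{\pm1/2}$. Duality preserves Haar measure. By Fact 2 in §A.2, each of the events
$$\Lambda^*\cap\mathcal V_{[0,1]}(h_i,r_i^+)\ne\emptyset,\qquad\Lambda^*\cap\mathcal V_{[1/3,2/3]}(h_i,r_i^-)=\emptyset$$
has probability $O(i^{-(q+2)/2})$. These probabilities are summable, so almost surely neither event occurs for large $i$.

For $h_{i+1}\le h\le h_i$, the monotonicity of $\mathcal W$ and Lemmas 2–4 then give
$$c\,r_{i+1}^--Ch\le\mathbb H_h\le Cr_i^+.$$
Since $i$ is of order $\log(1/h)$, this proves Theorem 3. ∎

## 6 Concluding Remarks

For two strictly convex quadratics with a curved interior efficient set, an unmodified grid can make errors of the worst-case order $\sqrt h$. It makes them exactly at the resonant points, with heights that do not depend on the offset. Grids of nearly equal dispersion can also converge at different rates: for a nonplanar problem in three variables, each of the exponents $1/2$, $3/5$, and $2/3$ occurs on a dense set of lattices.

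The results concern the decision space and lattices of fixed shape. We have not determined the best exponent over all lattices when $q\ge4$, nor the exact rate for an individual irrational form without resonant points when $q=3$.

## A Supporting Results: Geometry of the Efficient Set and Facts on Lattices

### A.1 Proofs of the Preliminary Lemmas

*Proof of Lemma 1.* *Part 1.* Write $n=n(\beta)$. If $P_1n\parallel P_2n$, then both vectors are parallel to $e=P(\beta)n$. This gives $H_1e\parallel n\parallel H_2e$, contrary to Assumption 1.

It follows that $P(\beta)n$ is independent of $(P_2-P_1)n$, and of $P(\gamma)n$ for $\gamma\ne\beta$. Differentiating $P(\beta)n(\beta)=e$ gives $P(\beta)n'(\beta)=-(P_2-P_1)n$, so $n'(\beta)$ is independent of $n$. Likewise, $P(\gamma)n(\gamma)=P(\beta)n$ shows that $n(\gamma)$ is independent of $n$.

*Part 2.* The pairing $\langle n(\beta),z'(\gamma)\rangle$ is unchanged by linear changes of variables. Choose coordinates in which $H_1$ and $H_2$ are both diagonal. By (1), the pairing equals $e^\intercal P(\beta)^{-1}H(\gamma)^{-1}P(\gamma)^{-1}e$, which is positive. By compactness it is at least $c$. Integrating gives $|\langle\nu(\beta),z(\gamma)-z(\beta)\rangle|\ge c|\gamma-\beta|$. Since $z(\cdot)$ is Lipschitz, both inequalities follow. ∎

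*Proof of Lemma 2.* *Part 1.* Up to an additive constant, $\beta f_1(x)+(1-\beta)f_2(x)$ equals $\frac12(x-z(\beta))^\intercal H(\beta)(x-z(\beta))$. This quantity does not increase from $x$ to $x'$, and the condition number of $H(\beta)$ is bounded.

*Part 2.* In any closed set, each point $x$ is weakly dominated by an efficient point of that set. To find one, minimize $f_1+f_2$ over the points of the set that weakly dominate $x$.

By Part 1, there is $\rho>0$ such that whenever $\operatorname{dist}(x,\mathcal E)\le\rho$, every point that weakly dominates $x$ is feasible. For such grid points $x$, efficiency in $\mathcal G_h$ and in $\mathcal G_h\cap\mathcal X$ are equivalent.

Suppose instead that $\operatorname{dist}(x,\mathcal E)>\rho$. Choose $z\in\mathcal E$ that weakly dominates $x$, and take $p$ on the segment from $z$ to $x$ with $\|p-z\|=\rho/2$. Strong convexity gives $f_k(p)\le f_k(x)-c\rho^2$ for $k=1,2$. For small $h$, uniformly in $x$, a grid point nearest to $p$ is feasible and dominates $x$. Thus $x$ belongs to neither efficient set, and the two sets coincide.

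Finally, each $z\in\mathcal E$ is within $Ch$ of a grid point. By Part 1, a point of $\mathcal E_h$ that weakly dominates this grid point is also within $Ch$ of $z$. ∎

### A.2 Published Results Used in the Proofs

**Fact 1** (Khinchin's flatness theorem; see [7]) *There is a constant $C_q$ with the following property. If a convex body $\mathcal K\subset\mathbb R^q$ misses a translate of a lattice $\Gamma$, then some nonzero $w\in\Gamma^*$ satisfies $\langle w,x-y\rangle\le C_q$ for all $x,y\in\mathcal K$.*

In Lemma 3 we apply this to $\Gamma=h\Lambda$, whose dual is $h^{-1}\Lambda^*$.

**Fact 2** (Siegel [14]; Athreya and Margulis [1]) *Let $\Gamma$ be a Haar-random lattice of covolume one in $\mathbb R^q$, $q\ge2$. For a Borel set $\mathcal V\subset\mathbb R^q\setminus\{0\}$ of finite positive volume,*
$$\Pr(\Gamma\cap\mathcal V\ne\emptyset)\le\operatorname{vol}\mathcal V,\qquad\Pr(\Gamma\cap\mathcal V=\emptyset)\le C_q/\operatorname{vol}\mathcal V.$$

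**Fact 3** (Dani and Margulis [5]; Ratner [12]; Shah [13]) *Let $\Gamma\subset\mathbb R^3$ be a lattice of covolume one on which no nonzero multiple of $y_1^2-y_0y_2$ is integer-valued. Let $J\subset\mathbb R$ be a nonempty open interval, and let $\Omega$ be a nonempty open set of lattices of covolume one. With $D$ and $U_s$ as in (8), for every sufficiently large $i$ there is $s\in J$ with $D^iU_s\Gamma\in\Omega$.*

This statement combines two theorems. Let $G\cong\mathrm{PSL}_2(\mathbb R)$ be the identity component of the orthogonal group of $y_1^2-y_0y_2$. By [5,12], the hypothesis on $\Gamma$ implies that the orbit $G\Gamma$ is dense in $\mathrm{SL}_3(\mathbb R)/\mathrm{SL}_3(\mathbb Z)$. The group $\{U_s\}$ is the expanding horospherical subgroup of $G$ associated with $D$. For a dense orbit, the main theorem of [13] states that $\bigcup_k\{D^{i_k}U_s\Gamma:s\in J\}$ is dense for every sequence $i_k\to\infty$. Hence only finitely many of the sets $\{D^iU_s\Gamma:s\in J\}$, $i\ge1$, can miss $\Omega$.

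## References

1. Athreya, J.S., Margulis, G.A.: Logarithm laws for unipotent flows, I. J. Mod. Dyn. **3**, 359–378 (2009)
2. Bárány, I., Larman, D.G.: The convex hull of the integer points in a large ball. Math. Ann. **312**, 167–181 (1998)
3. Beresnevich, V.: Rational points near manifolds and metric Diophantine approximation. Ann. of Math. **175**, 187–235 (2012)
4. Beresnevich, V., Dickinson, D., Velani, S.: Diophantine approximation on planar curves and the distribution of rational points. Ann. of Math. **166**, 367–426 (2007)
5. Dani, S.G., Margulis, G.A.: Values of quadratic forms at primitive integral points. Invent. Math. **98**, 405–424 (1989)
6. Gan, S., Guo, S., Oh, C.: Sharp rational points counting near nondegenerate curves in $\mathbb R^n$. arXiv:2610.03231 (2026)
7. Kannan, R., Lovász, L.: Covering minima and lattice-point-free convex bodies. Ann. of Math. **128**, 577–602 (1988)
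8. Margulis, G.A.: Formes quadratiques indéfinies et flots unipotents sur les espaces homogènes. C. R. Acad. Sci. Paris Sér. I **304**, 249–253 (1987)
9. Ondes, B.E., Hunter, S.R.: An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization. Optim. Lett. **17**, 45–74 (2023)
10. Ondes, B.E., Hunter, S.R.: Global multi-objective simulation optimization: Error bounds and convergence rates. Preprint, Optimization Online (2025)
11. Pardalos, P.M., Žilinskas, A., Žilinskas, J.: Non-Convex Multi-Objective Optimization. Springer (2017)
12. Ratner, M.: Raghunathan's topological conjecture and distributions of unipotent flows. Duke Math. J. **63**, 235–280 (1991)
13. Shah, N.A.: Limit distributions of expanding translates of certain orbits on homogeneous spaces. Proc. Indian Acad. Sci. Math. Sci. **106**, 105–125 (1996)
14. Siegel, C.L.: A mean value theorem in geometry of numbers. Ann. of Math. **46**, 340–347 (1945)
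15. Toure, C., Auger, A., Brockhoff, D., Hansen, N.: On bi-objective convex-quadratic problems. In: Evolutionary Multi-Criterion Optimization, pp. 3–14. Springer (2019)
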